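# Limits to Macroeconomic Forecasting with Fractional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the mean squared prediction error (MSPE) of any forecast relative to the best univariate forecast, when the data follow a fractional factor model with independent Gaussian shocks. If each component of the target is purely fractional of order in $[0,1]$, or AR(1) with a nonnegative coefficient, the relative MSPE is at least $3/4$ for all sample sizes, horizons and numbers of factors. The constant is sharp one step ahead, and for the cumulated target we find the sharp constant at every horizon. With $r$ factors, orders in $[0,2]$ and AR(2) components, the one-step bound is $1/(4r+2)$, which is asymptotically sharp. For fractionally integrated AR($p$) components with bounded orders and $p\ge2$, the smallest one-step ratio has order $r^{1-2\lfloor p/2\rfloor}$. Its leading constant is determined exactly for $p=2,3$ and within ten percent otherwise.

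**Keywords.** Fractional integration, factor model, forecast efficiency, aggregation, exponential smoothing

**JEL-Classification.** C22, C32, C38, C53

## 1 Introduction

Since Stock and Watson (2002), large factor models have usually been judged by their MSPE relative to a univariate autoregression. Hartl (2020) proposes three factor models with fractional integration and mutually independent factors. For US data he finds that this ratio often falls below $0.75$ and sometimes below $0.2$. This raises the question of how much lower it could be pushed by better estimators, more series or more factors.

Subsequent theory has addressed other questions. Ammon, Hartl and Tschernig (2026) establish principal components estimation and factor selection for independent factors of different memory. Song (2026) determines the order of the number of states needed to forecast a long-memory process to a given accuracy.

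Closer to our question is the literature on aggregation. Forecasting the components of a sum is at least as efficient as forecasting the sum from its own past, and the cases of equality are known (Rose, 1977; Tiao and Guttman, 1980; Kohn, 1982). We need an inequality in the opposite direction. The closest result is that of Mitchell, Robertson and Wright (2019), who bound the predictive $R^2$ of an unknown multivariate model in terms of the target's univariate ARMA parameters. They do not require independent components. However, their bounds vary with these parameters and need a finite ARMA representation, which fractional components lack.

We show that independence yields bounds that are uniform over whole model classes, and we construct models that attain or approach them. To our knowledge these bounds are new. They apply to every forecast method, including one that observes the factors and knows the parameters. One step ahead and for bounded integration orders, the gain stays bounded as factors are added if and only if the autoregressive order is at most one.

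Several of our proofs pair a forecast that is good for every admissible component with a least favorable spectrum. This idea comes from minimax-robust prediction (Hosoya, 1978; Kassam and Poor, 1985). The optimality of exponential smoothing for a random walk plus noise is due to Muth (1960), and its risk under AR(1) dynamics to Cox (1961). Writing long memory as a beta mixture of AR(1) responses goes back to Granger (1980). For higher lag orders we borrow the passivity argument of electrical network theory (see Anderson and Vongpanitlerd, 1973).

Section 2 sets up the models and the benchmark. Section 3 presents the bounds, section 4 relates them to the reported forecast results, and section 5 concludes. Formal statements and proofs are in appendix A.

## 2 Fractional Factor Models and Their Benchmark

Consider one target variable $y_t$ from a panel of $N$ series. It is the sum of $r$ factors and an idiosyncratic error, so that with $n=r+1$

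$$
y_t=\sum_{j=1}^n\lambda_j\sum_{k=0}^{t-1}\psi_{j,k}\,\zeta_{j,t-k},\qquad 
\psi_j(z)=\sum_{k\ge0}\psi_{j,k}z^k=\frac{1}{(1-z)^{d_j}B_j(z)}. \tag{1}
$$

The shocks $\zeta_{j,t}$ are independent standard normal, and the $B_j$ are stable lag polynomials. All components have zero starting values, as in the type II definition of fractional integration. We call a component FI($d$) if $B_j=1$, and AR($p$) if $d_j=0$ and $\deg B_j\le p$.

Equation (1) covers the three models of Hartl (2020).

- In the dynamic fractional factor model (DFFM), the factors have the general form (1).
- In the dynamic orthogonal fractional components model (DOFC), every component is either FI or AR.
- In the dynamic factor model in fractional differences (DFFD), all components of a given target share one $d$.

Put $w_j=\lambda_j^2$, normalize $\sum_jw_j=1$, and write $v_h(\psi)=\sum_{k<h}\psi_k^2$. Shocks after period $T$ are unpredictable. Hence every forecast $\hat y_{T+h}$ made in period $T$ has MSPE at least

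$$V_h=\sum_jw_jv_h(\psi_j).$$

The benchmark is $\mathrm E(y_{T+h}\mid y_1,\dots,y_T)$, the population autoregression on all available lags. Its MSPE $U_{T,h}$ increases with $T$ to a finite limit $U_h$ by lemma 1. Therefore, for all $N$ and $T$,

$$
\frac{\mathrm E(y_{T+h}-\hat y_{T+h})^2}{U_{T,h}}\ \ge\ R_h:=\frac{V_h}{U_h}. \tag{2}
$$

Inequality (2) cannot be improved. Let the other series have unit-variance white noise errors and a loading matrix $\Lambda$ for which the smallest eigenvalue of $\Lambda'\Lambda$ diverges. For fixed $T$ and known parameters, cross-sectional least squares recovers the factors in mean square (after differencing, in the DFFD case). It thus also recovers the idiosyncratic error of the target. The optimal panel forecast therefore attains $R_h$ as $N\to\infty$ and then $T\to\infty$.

It remains to minimize $R_h$ over a class of models. Zero weights are allowed, because adding an independent component with a vanishing weight does not decrease $U_h$ and changes $V_h$ continuously.

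## 3 Bounds on the Relative MSPE

### 3.1 First-Order Short-Run Dynamics

Table 1 defines four classes by their admissible components and gives our bounds, which are proved in theorems 1 to 3. The number of factors and the loadings are arbitrary. The AR(1) coefficient is denoted by $\rho$.

| Class | Admissible components | Lower bound on $R_h$, all $h$ | Infimum of $R_1$ |
|---|---|---|---|
| A | FI($d$), $0\le d\le1$; AR(1), $\rho\ge0$ | $3/4$ | $3/4$ |
| B | FI($d$), $0\le d\le1$; any AR(1) | $1/2$ | $1/2$ |
| C | FI($d$), $0\le d\le2$; AR(1), $\rho\ge0$ | $3/10$ | $\approx0.442$ |
| S | partial sums of class A components | (4), sharp for every $h$ | $3/4$ |

*Table 1: Bounds that do not depend on the number of factors.*

**FI and AR factors.** The all-horizon bounds for classes A and C come from two univariate forecasts without parameters,

$$
\hat y^{A}_{T+h}=\sum_{k\ge0}2^{-k-1}y_{T-kh},\qquad 
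\hat y^{C}_{T+h}=\tfrac32\,y_T-\sum_{k\ge1}2^{-k-1}y_{T-kh}, \tag{3}
$$

where $y_t=0$ for $t\le0$. In class A, no use of the panel reduces the MSPE of the first forecast by more than one quarter.

A fractional filter common to all components leaves $R_1$ unchanged. Consequently, the DFFD with AR(1) factors satisfies $R_1\ge1/2$ for every integration order, and $R_1\ge3/4$ if the coefficients are nonnegative.

**Cumulated growth rates.** Class S arises when the growth rate belongs to class A and the level is to be predicted. Here

$$
\min R_h=\frac{1+2s_h}{1+2s_h+h},\qquad s_h=\sqrt{\frac{(h+1)(2h+1)}6}. \tag{4}
$$

The minimum equals $0.750$, $0.639$, $0.594$ and $0.567$ for $h=1,3,6,12$. It decreases to $4-2\sqrt3\approx0.536$.

**Fractional and integer orders.** For FI components with orders in an interval, the smallest $R_1$ is attained with orders at the two endpoints. One step ahead, fractional orders in $[0,1]$ thus permit no larger gain than white noise and random walks do. At long horizons this changes (theorem 4). With white noise and random walks only, the smallest $R_h$ is $1-1/(2+2\sqrt h)$, which tends to one. Once an order in $(1/2,1)$ is admitted, the smallest $R_h$ stays bounded away from one.

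**Correlated shocks.** Suppose that the shocks in class A have a covariance matrix with condition number $\kappa$. Then $R_h\ge3/(3+\kappa)$, and some such model has $R_1\le4/(1+\kappa)$ (corollary 1). The bound is therefore stable under mild correlation, and no positive bound survives arbitrary correlation.

### 3.2 Higher-Order Short-Run Dynamics

From lag order two on, each factor can place a spectral peak at its own frequency. The attainable gain then grows with $r$. This subsection concerns $h=1$.

**FI and AR factors.** For the DOFC with orders in $[0,2]$ and lag orders at most two, and for the DFFD with lag orders at most two, theorem 5 gives

$$
R_1\ge\frac1{4r+2}. \tag{5}
$$

The infimum of $R_1$ is asymptotic to this bound as $r\to\infty$.

**ARFI factors.** Let $R^*(n,p,D)$ be the infimum of $R_1$ over all models (1) with $\deg B_j\le p$ and $d_j\in[0,D]$. The range of integration orders enters through

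$$
\beta=\exp\Big(-\frac2\pi\int_0^{\pi/3}\log\big(2\sin\tfrac\omega2\big)\,d\omega\Big)\approx1.908,
$$

the square of a Mahler measure evaluated by Smyth (1981). For $p\le1$ we have $R^*\ge1/(2\beta^D)$ for all $n$. For $p\ge2$ and $q=2\lfloor p/2\rfloor$, theorem 6 shows that

$$
\frac{1}{C_q\,4^{p-q}\beta^Dn^{q-1}}\ \le\ R^*(n,p,D)\ \le\ \frac{1+o(1)}{K_q\,4^{p-q}\beta^Dn^{q-1}}. \tag{6}
$$

The left inequality holds for every $n$, and the right one as $n\to\infty$. The constants satisfy $C_2=K_2=4$ and $C_q<1.1\,K_q$ for $q\ge4$. Hence the lag order sets the rate, and the integration orders affect only the constant. The examples behind the right inequality have autoregressive roots close to the unit circle.

## 4 Implications for Macroeconomic Forecasting

For the DOFC estimated by the Kalman filter, Hartl (2020, tables 2 and 3) reports one-step relative MSPEs of $0.41$ for two price indices and $0.30$ for average hourly earnings. For earnings at the reported horizons from 2 to 12, the ratios lie between $0.17$ and $0.23$. All of these are below the corresponding bounds for class C.

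This is no contradiction. The reported figures are sample ratios against an estimated benchmark, and the lag orders were selected from the data. But gains of this size cannot be population gains from independent fractional factors of order in $[0,2]$ with nonnegative AR(1) short-run components. They require dynamics outside class C, correlated shocks, an inefficient benchmark or sampling variation.

The forecasts (3) provide a simple check. Within class C, the population MSPE of $\hat y^C$ is at most $10/3$ times that of any competitor, and $\hat y^C$ has no estimation error.

## 5 Conclusion

We have derived limits on the gain of fractional factor models with independent shocks over univariate forecasts. With first-order short-run dynamics, the limits in table 1 hold for any number of factors. With higher lag orders, the largest one-step gain grows polynomially in that number. The exact constant in (6) for $p\ge4$ and the exact infima for classes A, B and C at horizons $h\ge2$ remain open.

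## A Proofs of the Forecast Bounds

Throughout, $\|\cdot\|$ is the $\ell^2$ norm of the coefficients of a power series. On the circle $z=e^{i\omega}$ we write

$$
u=|1-z|^2,\qquad \langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\omega,\qquad M(f)=\exp\langle\log f\rangle .
$$

The functional $M$ is monotone and multiplicative, and $M(f)\le\langle f\rangle$. Moreover $M(|1-az|)=1$ for $|a|\le1$, so that $M(\sin^2\omega)=1/4$. The coefficients of $(1-z)^{-d}$ are $\pi_k(-d)$, and $v_h(d)=\sum_{k<h}\pi_k(-d)^2$. In examples we may omit the normalization of the weights, which does not affect $R_h$.

We use three standard facts (Duren, 1970). Products and quotients of outer functions are outer. An analytic function with positive real part in the disc is outer. The product of an $H^2$ function and an outer function lies in $H^2$ if its boundary values are square integrable.

The following assumptions are maintained, except that corollary 1 relaxes the covariance matrix.

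**Assumption 1 (Components).** The target satisfies (1) with $d_j\ge0$. Each $B_j$ is a real polynomial with $B_j(0)=1$ and no zeros in $|z|\le1$.

**Assumption 2 (Independence).** $\zeta_t=(\zeta_{1,t},\dots,\zeta_{n,t})'\sim\mathrm{NID}(0,I)$. The information available in period $T$, jointly with $\zeta_1,\dots,\zeta_T$, is independent of $(\zeta_t)_{t>T}$.

**Lemma 1 (Univariate MSPE).** *Write $g=\sum_jw_j|\psi_j|^2=\sigma^2|\Theta|^2$, where $\Theta$ is outer and $\Theta(0)=1$. Then $U_{T,h}$ increases to*

$$
U_h=\min_{\phi}\sum_jw_j\|\phi\psi_j\|^2=\sigma^2v_h(\Theta), \tag{7}
$$

*where $\phi$ ranges over the real power series $1+O(z^h)$. In particular $1/R_1=M(g)$. If some $B_j$ have zeros on the unit circle, $M(g)$ is the limit of its values for the stable polynomials $B_j(\varrho z)$ as $\varrho\uparrow1$.*

*Proof.* Discard components with $w_j=0$. By normality the optimal forecast is linear. Linear forecasts have errors $\phi(L)y_{T+h}$, so

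$$U_{T,h}=\min_\phi\sum_jw_jv_{T+h}(\phi\psi_j).$$

This is nondecreasing in $T$. The functions $\psi_j/\Theta$ are outer with bounded boundary values. Choosing $\phi=\Theta^{-1}\sum_{k<h}\Theta_kz^k$ therefore gives $\sum_jw_j\|\phi\psi_j\|^2=\sigma^2v_h(\Theta)$, which bounds $U_h$ from above.

Conversely, each coefficient of the minimizers is bounded as $T\to\infty$. A subsequence converges coefficientwise to some $\phi$, and Fatou's lemma gives $\sum_jw_j\|\phi\psi_j\|^2\le U_h$. Then $\phi\Theta=(\phi\psi_1)(\Theta/\psi_1)$ lies in $H^2$, with $\sigma^2\|\phi\Theta\|^2\le U_h$. Its first $h$ coefficients are those of $\Theta$, which proves (7). Also $\sigma^2=M(g)$ and $V_1=1$.

For the last claim, $\log g$ lies between the smallest and the largest $\log|\psi_j|^2$. These are bounded in $L^2$ uniformly in $\varrho$, so almost everywhere convergence implies convergence of $\langle\log g\rangle$. ∎

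By (7), $R_h\ge1/c$ holds on a class as soon as a single $\phi=1+O(z^h)$ satisfies

$$
\|\phi\psi\|^2\le c\,v_h(\psi) \tag{8}
$$

for all admissible components $\psi$.

**Lemma 2 (Mixtures).** *Let $\varphi(0)=1$ and $\|\varphi/(1-\rho z)\|^2\le c$ for all $\rho\in[0,1)$. Then $\phi(z)=\varphi(z^h)$ satisfies (8) for all components of class A. If the hypothesis holds for all $\rho\in(-1,1)$, the same is true for class B.*

*Proof.* By Fatou's lemma the hypothesis extends to $\rho=1$. A class A component has $\psi_k=\int\rho^k\nu(d\rho)$ for a probability measure $\nu$ on $[0,1]$. For $0<d<1$ this is the Beta$(d,1-d)$ law, and otherwise it is a point mass. Hence

$$
\varphi(z^h)\psi(z)=\sum_{k<h}z^k\int\rho^k\,\frac{\varphi(z^h)}{1-\rho^hz^h}\,\nu(d\rho).
$$

The $h$ terms involve disjoint powers of $z$. By Minkowski's inequality the $k$-th has norm at most $\sqrt c\,|\psi_k|$. The same argument applies to a point mass at a negative $\rho$. ∎

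**Lemma 3 (Interpolation).** *If $\phi$ satisfies (8) for FI(1) and FI(2), it satisfies (8) for FI($d$), $1\le d\le2$.*

*Proof.* Let $d=1+\delta$. By Hölder's inequality, $\|\phi(1-z)^{-d}\|^2=\langle|\phi|^2u^{-d}\rangle$ is log-convex in $d$. It thus suffices to show

$$
v_h(1+\delta)\ge v_h(1)^{1-\delta}v_h(2)^\delta. \tag{9}
$$

Let $k$ be uniform on $\{0,\dots,h-1\}$, with $h\ge2$, and put $a_k=\pi_k(-d)$. The identities $\sum_{k<h}\pi_k(-d)=\pi_{h-1}(-d-1)$ and $k\pi_k(-d)=d\,\pi_{k-1}(-d-1)$ give

$$
\mu:=\mathrm E\,a_k=\prod_{i=2}^h\Big(1+\frac\delta i\Big),\qquad 
\mathrm{Cov}(a_k,k)=\frac{\mu(h-1)\delta}{2(2+\delta)}.
$$

Put $b=(h-1)/(3(h+1))$. Since $\mathrm{Var}(k)=(h^2-1)/12$, the Cauchy–Schwarz and Bernoulli inequalities yield

$$
\frac{v_h(d)}h\ge\mu^2\Big(1+\frac{9b\delta^2}{(2+\delta)^2}\Big)\ge\mu^2(1+b)^{\delta^2}.
$$

The function $f(\delta)=2\log\mu$ has $f(0)=0$ and

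$$
-\tfrac12f''(\delta)\ge\sum_{i=3}^{h+1}\frac1{i^2}\ge\frac23\sum_{i=3}^{h+1}\frac1{i(i-1)}=b\ge\log(1+b).
$$

Hence $f(\delta)\ge\delta f(1)+\delta(1-\delta)\log(1+b)$, and so $v_h(d)/h\ge\{e^{f(1)}(1+b)\}^\delta$. Finally $e^{f(1)}(1+b)=(h+1)(2h+1)/6=v_h(2)/h$ and $v_h(1)=h$. This proves (9). ∎

**Theorem 1 (Bounds for all horizons).** *For all $n$ and $h$, we have $R_h\ge3/4$ in class A, $R_h\ge1/2$ in class B and $R_h\ge3/10$ in class C. For $h=1$ and $n\ge2$, the first two constants are best possible.*

*Proof.* Let $\varphi$ be a stable rational filter with autocovariances $\gamma_k=\sum_i\varphi_i\varphi_{i+k}$, and put $F(z)=\gamma_0+2\sum_{k\ge1}\gamma_kz^k$. Then

$$
\|\varphi/(1-\rho z)\|^2=\frac{F(\rho)}{1-\rho^2},\qquad F(\pm1)=\varphi(\pm1)^2 .
$$

*Class A.* Take $\varphi=(1-z)/(1-z/2)$. Then $F=\frac43\varphi$, and

$$
\|\varphi/(1-\rho z)\|^2=\frac{4/3}{(1+\rho)(1-\rho/2)}\le\frac43,\qquad 0\le\rho<1.
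$$

Lemma 2 gives the bound. A random walk with weight $1/3$ plus white noise with weight $2/3$ has $g=\frac43|1-z/2|^2/u$, so $R_1=3/4$.

*Class B.* Take $\varphi=1-z^2$. Then $F=2\varphi$, and $\|\varphi/(1-\rho z)\|^2=2$ for all $|\rho|<1$. Lemma 2 gives the bound. Equal weights at $\rho=\pm1$ give $g=1/(2\sin^2\omega)$ and $M(g)=2$, so sharpness follows from lemma 1.

*Class C.* First let $\varphi=(1-z)^2/\theta(z)$, where $\theta$ is any stable polynomial of degree at most two with $\theta(0)=1$. By the Yule–Walker recursion, $\theta F$ is a polynomial of degree at most two. Its values at $0$ and $\pm1$ determine it, and we obtain

$$
\|\varphi/(1-\rho z)\|^2=\frac{\|\varphi\|^2\,(1-\eta\rho)}{(1+\rho)\theta(\rho)},\qquad 1+\eta=\frac8{\|\varphi\|^2\,\theta(-1)}. \tag{10}
$$

Now take $\theta=1-z/2$. Then $\|\varphi\|^2=10/3$ and $\eta=3/5$, so (10) is at most $10/3$ on $[0,1)$. By lemma 2, $\varphi(z^h)$ satisfies (8) with $c=10/3$ on class A. For $d=2$,

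$$
\frac{\varphi(z^h)}{(1-z)^2}=\sum_{a=1}^hz^{a-1}\,\frac{a+(h-a)z^h}{1-z^h/2}.
$$

The squared norm is $\frac43\sum_a\{a^2+(h-a)^2+a(h-a)\}$. The three sums are at most $v_h(2)$, $v_h(2)$ and $v_h(2)/2$, so (8) holds again with $c=10/3$. Lemma 3 covers $1<d<2$. ∎

The filters for classes A and C define the forecasts (3).

**Corollary 1 (Correlated shocks).** *In class A, let $\mathrm{Var}(\zeta_t)=Q$ be positive definite with condition number $\kappa$, and let $V_h$ be the MSPE given all past shocks. Then $R_h\ge3/(3+\kappa)$. For every $\kappa\ge1$, some such model has $R_1\le4/(1+\kappa)$.*

*Proof.* Let $\phi$ be the filter for class A and $c_k=(\lambda_j(\phi\psi_j)_k)_{j\le n}$. Then $V_h=\sum_{k<h}c_k'Qc_k$ and $U_h-V_h\le\sum_{k\ge h}c_k'Qc_k$. By (8), $\sum_{k\ge h}c_k'c_k\le\frac13\sum_{k<h}c_k'c_k$. Hence $U_h-V_h\le\kappa V_h/3$.

For the example, add a random walk and white noise whose unit-variance shocks have correlation $-c$, where $c=(\kappa-1)/(\kappa+1)$. Then $V_1=4/(1+\kappa)$, and the spectrum is $g=(1+(1-c)u)/u$. The proof of lemma 1 applies to this $g$, because $Q$ and $I$ define equivalent quadratic forms. Thus $U_1=M(g)\ge1$. ∎

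**Theorem 2 (One-step bounds for FI components).** *Let $n\ge2$ and $D>0$. If all components are FI with orders in $[0,D]$, then*

$$
\min R_1=\frac1{G(D)},\qquad G(D)=\max_{0\le w\le1}M\big(w+(1-w)u^D\big),
$$

*and the minimum is attained with orders $0$ and $D$. In class C,*

$$
\min R_1=\frac1{G(2)}=\min_{0<t<1}\Big\{t+\frac{(1-t)^4}{(1+t)^2}\Big\}\approx0.442 .
$$

*Proof.* Convexity gives $u^{-d}\le(1-d/D)+(d/D)u^{-D}$. Every $g$ is therefore dominated by the spectrum of a model with orders $0$ and $D$. This proves the first claim.

For $D=2$ and $0<t<1$, the polynomial $\theta(z)=1-\frac{4t}{1+t}z+tz^2$ is stable, and

$$|\theta|^2=tu^2+(1-t)^4/(1+t)^2.$$

Let $k(t)$ be the expression in braces in the theorem. As $t$ varies, $|\theta|^2/k(t)$ runs through all functions $w+(1-w)u^2$ with $0<w<1$. Hence $G(2)=1/\min k$.

The function $k$ is convex, with $k(0.3)>0.442$, $-0.031<k'(0.3)<0$ and $k'(1/3)=1/6$. Its minimizer thus lies in $(0.3,1/3)$, and $\min k>0.44$. Fix this minimizer and let $\varphi=(1-z)^2/\theta$.

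The first-order condition in $w$ reads $\|1/\theta\|^2=\|\varphi\|^2$. Since $w\|1/\theta\|^2+(1-w)\|\varphi\|^2=1/k(t)$, both squared norms equal $G(2)$. By convexity, (8) holds with $h=1$ and $c=G(2)$ for all FI($d$) components with $0\le d\le2$.

For the AR(1) components we use (10). Since $\theta(-1)<7/3$, we have $1+\eta>8\cdot0.44\cdot\frac37>\frac32$. For $0\le\rho\le1$,

$$
(1+\rho)\theta(\rho)\ge(1+\rho)(1-\rho+0.3\rho^2)=1-\tfrac\rho2+\rho\,(0.5-0.7\rho+0.3\rho^2)\ge1-\eta\rho,
$$

as the last quadratic has no real zero. Hence (10) is at most $G(2)$. ∎

**Theorem 3 (Cumulated targets).** *For $n\ge2$ and every $h\ge1$, the minimum of $R_h$ over class S is given by (4).*

*Proof.* Write $s=s_h$, so that $v_h(2)=hs^2$, and let $\theta=s/(1+s)$. We forecast by $y_T$ plus $h$ times the exponentially smoothed growth rate. This corresponds to

$$
\phi(z)=1-z^h-hz^h\,\frac{(1-\theta)(1-z)}{1-\theta z}.
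$$

Consider $\psi=(1-z)^{-1}(1-\rho z)^{-1}$ with $0\le\rho<1$. Put

$$
\varepsilon=1-\rho,\qquad a=\frac1h\sum_{i=1}^h\rho^i,\qquad \mu=\frac1h\sum_{k<h}\psi_k,\qquad v=\frac{v_h(\psi)}h ,
$$

and note that $1-a=\varepsilon\mu$. Multiplying out gives

$$
\phi\psi=\sum_{k<h}\psi_kz^k+\frac{hz^hP(z)}{(1-\theta z)(1-\rho z)},\qquad P(z)=a(1-\theta z)-(1-\theta).
$$

For a linear polynomial $P$, the first two AR(2) autocovariances give

$$
\Big\|\frac{P}{(1-\theta z)(1-\rho z)}\Big\|^2=\frac1{2(1-\theta\rho)}\left\{\frac{P(1)^2}{(1-\theta)(1-\rho)}+\frac{P(-1)^2}{(1+\theta)(1+\rho)}\right\}.
$$

Substituting $\theta=s/(1+s)$, we obtain

$$
\|\phi\psi\|^2-v_h(\psi)=\frac{h^2}{1+2s}\cdot\frac{(1+2s)\varepsilon\mu^2+(2sa-\varepsilon\mu)^2/(1+\rho)}{2(1+s\varepsilon)}. \tag{11}
$$

We have $\mu\le\sqrt v$. Since $\psi_k/(k+1)$ is nonincreasing, $\rho\psi_k\ge(k+1)a$ for $k<h$, and hence $sa\le\rho\sqrt v$. Both $2sa$ and $\varepsilon\mu$ therefore lie in $[0,(1+\rho)\sqrt v]$. The last numerator in (11) is thus at most

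$$\{(1+2s)\varepsilon+1+\rho\}\,v=2(1+s\varepsilon)v.$$

This proves (8) with $c=1+h/(1+2s)$. The case $\rho=0$ is FI(1), and $\rho\uparrow1$ gives FI(2) by Fatou's lemma. Lemma 3 covers the remaining components of class S.

For equality, give FI(1) the weight $\theta$ and FI(2) the weight $(1-\theta)^2$. Then $\sigma^2=1$ and $\Theta=(1-\theta z)/(1-z)^2$. Using $(1-\theta)s=\theta$,

$$
V_h=h\theta(1+\theta),\qquad U_h=\sum_{i=1}^h\{\theta+i(1-\theta)\}^2=V_h+h^2\theta(1-\theta).
$$

Hence $U_h/V_h=1+h/(1+2s)$. ∎

**Theorem 4 (Long horizons).** *Let $n\ge2$. If only FI(0) and FI(1) components are admitted, then $\min R_h=1-1/(2+2\sqrt h)$. For each $d\in(1/2,1)$ there is $c_d>0$ such that, for every $h$, some model with one FI($d$) and one FI(1) component has $R_h\le1-c_d$.*

*Proof.* Let $\theta=\sqrt h/(1+\sqrt h)$ and $\phi=1-z^h(1-\theta)/(1-\theta z)$. Then

$$
\|\phi\|^2=\frac2{1+\theta},\qquad \|\phi/(1-z)\|^2=h+\frac{\theta^2}{1-\theta^2}=\frac{2h}{1+\theta}.
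$$

Thus $R_h\ge(1+\theta)/2$, which is the stated value. With weight $\theta$ on FI(0) and $(1-\theta)^2$ on FI(1), we have $\Theta=(1-\theta z)/(1-z)$. Then $U_h=2\theta$ and $V_h=\theta(1+\theta)$, so equality holds.

For the second claim put $\delta=1-d$. Below, $c$, $c'$ and $C$ are positive constants depending only on $d$. Take any $\phi=1+O(z^h)$. Let $e_1$ and $e_2$ collect the coefficients $h,\dots,2h-1$ of $\phi(1-z)^{-1}$ and $\phi(1-z)^{-d}$.

The first series is $(1-z)^{-\delta}$ times the second. Hence $e_1=b+Ae_2$, where $A$ is lower triangular Toeplitz with operator norm at most $\sum_{k<h}\pi_k(-\delta)\le Ch^\delta$, and

$$
b_i=\sum_{k<h}\pi_{h+i-k}(-\delta)\pi_k(-d)\ge\pi_{2h}(-\delta)\,\pi_{h-1}(-d-1)\ge c,\qquad 0\le i<h.
$$

Consequently $\|e_1\|^2+h^{2\delta}\|e_2\|^2\ge c'h$. With weight $1$ on FI(1) and $h^{2\delta}$ on FI($d$), (7) gives $U_h-V_h\ge c'h$. On the other hand $V_h=h+h^{2\delta}O(h^{2d-1})=O(h)$. ∎

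**Theorem 5 (Second-order dynamics).** *Let $H_1,\dots,H_n$ be analytic in $|z|<1$, with positive real part and $H_j(0)=1$. For nonnegative weights summing to one,*

$$
M\Big(\sum_jw_j|H_j|^2\Big)\le4n-2. \tag{12}
$$

*Consequently, (5) holds if, up to a common fractional filter, each component is AR(2) or FI($d$) with $0\le d\le2$.*

*Proof.* Let $H=\sum_jw_jH_j$ and $J_j=1+H-w_jH_j$, so that $\operatorname{Re}J_j\ge1$. Define

$$
Q_j=\frac{H_jJ_j}{1+H}=\Big(\frac1{H_j}+\frac{w_j}{J_j}\Big)^{-1}.
$$

In the open disc,

$$
\operatorname{Re}Q_j=|Q_j|^2\operatorname{Re}\Big(\frac1{H_j}+\frac{w_j}{J_j}\Big)\ge\frac{w_j|Q_j|^2}{|J_j|^2}=\frac{w_j|H_j|^2}{|1+H|^2}.
$$

The mean of $\operatorname{Re}Q_j$ over any circle $|z|=\varrho<1$ is $Q_j(0)=1-w_j/2$. Summing over $j$ and applying Fatou's lemma gives

$$
\Big\langle\frac{\sum_jw_j|H_j|^2}{|1+H|^2}\Big\rangle\le n-\frac12 .
$$

Since $1+H$ is outer, $M(|1+H|^2)=4$. Now (12) follows from $M(f)\le\langle f\rangle$.

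For (5), remove the common filter and take $H_j=(1-z^2)\psi_j$. Neither step changes $M(g)$. If $B=1+b_1z+b_2z^2$ is stable, then on the circle

$$\operatorname{Re}\frac{1-z^2}{B}=\frac{2(1-b_2)\sin^2\omega}{|B|^2}\ge0 .$$

The real part is therefore positive in the disc. For FI($d$), the function $H_j=(1-z^2)^{1-d/2}\{(1+z)/(1-z)\}^{d/2}$ is a weighted geometric mean of two functions with positive real part, so it has positive real part as well. ∎

**Theorem 6 (General lag order).** *Fix $D\ge0$. If $p\le1$, then $R^*(n,p,D)\ge1/(2\beta^D)$. If $p\ge2$ and $q=2\lfloor p/2\rfloor$, then (6) holds with $C_2=4$,*

$$
C_q=\frac1e\Big(\frac{2eq}{\pi(q-1)}\Big)^q\quad(q\ge4),\qquad 
K_q=\pi^{-q}\exp\int_{-1/2}^{1/2}\log\sum_{k\in\mathbb Z}|x-k|^{-q}\,dx .
$$

*Moreover $K_2=4$, and $C_q<1.1\,K_q$ for all even $q\ge4$.*

*Proof. Reduction.* We have $u^{-d_j}\le\max(1,u^{-1})^D$ and $M(\max(1,u^{-1}))=\beta$. Removing the fractional filters thus costs at most a factor $\beta^D$ in $M(g)$. For $p\le1$ the claim now follows from class B.

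For $p\ge2$ let $m=q/2$. Split $B_j$ into $m$ real stable factors $B_{jl}$ of degree at most two and, if $p$ is odd, one real factor $1-\rho_jz$. Since $|1-\rho_jz|^2\ge\sin^2\omega$, removing the linear factors costs at most $4^{p-q}$. With $H_{jl}=(1-z^2)/B_{jl}$, it remains to show

$$
M(\tilde g)\le C_qn^{q-1},\qquad \tilde g=\sum_jw_j\prod_{l=1}^m|H_{jl}|^2. \tag{13}
$$

For $q=2$ this follows from theorem 5.

*Proof of (13) for $q\ge4$.* Let $\Psi(x)=x$ on $[0,1]$ and $\Psi(x)=1+\log x$ for $x>1$. This function is subadditive and dominates $1+\log x$. Also, $t\mapsto\Psi(e^t)$ is convex and increasing. For every $\tau>0$ it follows that

$$
1+\log(\tilde g/\tau)\le\sum_j\frac1m\sum_l\Psi\big(w_j|H_{jl}|^q/\tau\big). \tag{14}
$$

We use the subordination theorem of Littlewood (1925). It states that composing a subharmonic function with an analytic self-map of the disc that fixes $0$ does not increase its means over circles centered at $0$. Each $H_{jl}$ is the composition of $H_0=(1+z)/(1-z)$ with such a map, and $\Psi(c|H_0|^q)$ is subharmonic for $c\ge0$.

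Let the radius tend to one. The bound $|H_0(\varrho z)|\le4/|1-z|$ gives dominated convergence, and $|H_0|=|\cot(\omega/2)|$ on the circle. Hence

$$
\big\langle\Psi(c|H_{jl}|^q)\big\rangle\le\frac2\pi\int_0^\infty\frac{\Psi(ct^q)}{1+t^2}\,dt\le\frac2\pi\int_0^\infty\frac{\Psi(ct^q)}{t^2}\,dt=\frac{2q^2}{\pi(q-1)}\,c^{1/q}.
$$

Since $\sum_jw_j^{1/q}\le n^{1-1/q}$, integrating (14) yields

$$
\log M(\tilde g)\le\log\tau-1+\frac{2q^2}{\pi(q-1)}\Big(\frac{n^{q-1}}\tau\Big)^{1/q}.
$$

The choice $\tau=\{2q/(\pi(q-1))\}^qn^{q-1}$ gives (13).

*Construction.* By lemma 1 we may use zeros on the unit circle. Put $\omega_j=(j-\frac12)\pi/n$, $w_j=1/n$ and

$$
B_j(z)=(1-2z\cos\omega_j+z^2)^m\,(1-z\cos\omega_j)^{p-q}.
$$

Let $d_j=D$ if $\omega_j<\pi/3$ and $d_j=0$ otherwise. Denote the resulting spectrum by $g_n(\omega)$. With $j(\alpha)=\lceil n\alpha/\pi\rceil$,

$$
\log\frac{M(g_n)}{n^{q-1}}=\frac1\pi\int_0^\pi\!\int_{-1/2}^{1/2}\log\Big\{n^{1-q}g_n\Big(\omega_{j(\alpha)}+\frac{\pi x}n\Big)\Big\}\,dx\,d\alpha .
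$$

On the circle, $|1-2z\cos\omega_j+z^2|=2|\cos\omega-\cos\omega_j|$. Component $j(\alpha)$ alone therefore bounds the term in braces below by $\pi^{-q}4^{-1-D}$, so Fatou's lemma applies.

Fix $\alpha\in(0,\pi)\setminus\{\pi/3\}$, $x\ne0$ and $k\in\mathbb Z$. The contribution of component $j(\alpha)+k$ to the term in braces converges to

$$
\big(2\pi|x-k|\sin\alpha\big)^{-q}\,(\sin\alpha)^{-2(p-q)}\,\max\big(1,|1-e^{i\alpha}|^{-2}\big)^D .
$$

Summing over $k$ and using $M(2|\sin\omega|)=1$, we conclude that

$$\liminf_{n\to\infty} M(g_n)/n^{q-1}\ge K_q4^{p-q}\beta^D.$$

This completes the proof of (6).

*Constants.* The identity $\sum_k(x-k)^{-2}=\pi^2/\sin^2\pi x$ gives $K_2=4$. With $p=2$ and $D=0$, this also shows that (5) is asymptotically sharp.

The identity $\sum_k(x-k)^{-4}=\pi^4(2+\cos2\pi x)/(3\sin^4\pi x)$ gives $K_4=8(2+\sqrt3)/3>9.95$, whereas $C_4<10.43$.

For $q\ge6$, keeping only the term $k=0$ gives $K_q\ge(2e/\pi)^q$. Hence $C_q/K_q\le e^{-1}\{q/(q-1)\}^q\le e^{-1}(6/5)^6<1.1$. ∎
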